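# Atomic Cluster Expansion from Small Cells: Uniqueness, Obstructions and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interatomic potentials such as the atomic cluster expansion (ACE) are often fitted to the energies of small periodic cells. We ask how many atoms per cell are needed to determine a single-species potential of interaction order $N\ge2$, when the training structures obey a minimal distance and a minimal mean density. For ACE potentials of arbitrary degree, with an algebraic distance transform and a sufficiently large cutoff, the answer is exactly $\max\{2,N-2\}$. We then consider recovery that is stable independently of the degree. If the potential is known on clusters containing a nearly touching pair, the required number of atoms has exact order $\min\{N^2,r_{\rm cut}^3\}$. Without that information, $O(N^3)$ atoms suffice for stable recovery away from contact, whatever the cutoff. The energy of every crystal is then a finite rational combination of small-cell energies, and one combination serves all potentials of the given order and cutoff.

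## 1. Introduction

The cost of an electronic structure calculation grows quickly with the number of atoms. Training sets for interatomic potentials are therefore increasingly built from very small periodic cells, and the resulting models often transfer well to large systems [4, 5, 6]. Such a cell can be much smaller than the cutoff sphere. Each atom then sees many images of the same few neighbours, and it is not evident how much of the potential the data contain.

Dusson et al. [1] show that the atomic cluster expansion of Drautz [2] yields a complete, linearly independent basis of *site* energies. In [1, §8.3] they recall that isolated clusters determine the many-body terms of the *total* energy by inclusion–exclusion [3], and they ask whether condensed-state data do so too. The same argument works in cells that are wider than the interaction range, at a cost of order $r_{\rm cut}^3$ atoms. We ask how small the cells can be:

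> How many atoms per cell must a dense, uniformly separated training set contain in order to determine a potential of order $N$?

The closest classical results are lattice inversion formulas. Carlsson, Gelatt and Ehrenreich [7] recover a pair potential from a cohesive energy curve, and Bazant and Kaxiras [8] treat three-body terms with a prescribed angular dependence. Both use crystals expanded to low density. Torabi, Ho, Ortner and Qiu [9] study uniqueness and stability in the recovery of many-body terms from total energies and forces; see also [10] for independently distributed data. The recovery of a function from its periodisations, with no excluded region, is studied in harmonic analysis [11]. To our knowledge, the dependence of the cell size on $N$ under a separation constraint has not been considered.

We prove three results.

1. In §3 we show that $\max\{2,N-2\}$ atoms per cell determine all ACE parameters, at every degree, once the cutoff is large enough. For algebraic distance transforms, including the default of [1], no smaller number does (Theorem 3).
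2. In §4 we construct clusters of at most $N+1$ atoms that occur in no dense crystal with fewer than $c\min\{N^2,r_{\rm cut}^3\}$ atoms per cell. Below this size some smooth potentials are invisible, and ACE fits are exponentially ill-conditioned in the degree (Theorem 5).
3. In §5 we show that this order is sharp if the potential is known near contact. Without that knowledge, $C\min\{N^3,r_{\rm cut}^3\}$ atoms give an exact inversion formula, and stability away from contact (Theorem 8).

Here $c$ and $C$ depend only on the density bound. Limitations are discussed in §6, and three lemmas on lattices are collected in Appendix A. Our results concern the information contained in *all* admissible cells of a given size. We do not address how to sample them.

### 1.1. Notation

- Lengths are measured in units of the minimal distance $r_0$ of [1], and $r_{\rm cut}>1$.
- For $\mathbf r\in\mathbb R^3\setminus\{0\}$ we write $r=|\mathbf r|$ and $\hat{\mathbf r}=\mathbf r/r$.
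- A matrix $y=(y_1,\dots,y_n)\in\mathbb R^{3\times n}$ describes the cluster $\{y_0,\dots,y_n\}$, where $y_0:=0$.
- $\|y\|:=\max_{i,j}|y_i-y_j|$ and $s(y):=\min_{i\ne j}|y_i-y_j|$, with $0\le i,j\le n$. The function $s$ is $1$-Lipschitz in the norm $\|\cdot\|$.
- $\mathcal A_D$ is the set of $3\times3$ matrices $D(I+G)$ with all $|G_{ij}|\le\frac1{10}$. The set $\mathcal A_D^+$ is defined likewise with the bound $\frac15$.

## 2. Periodic Training Sets

### 2.1. Potentials

**Assumption 1.** A *potential of order $N$* consists of $V_0\in\mathbb R$ and functions $V_n:(\mathbb R^3\setminus\{0\})^n\to\mathbb R$, $1\le n\le N$. Each $V_n$ is invariant under permutations and under ${\rm O}(3)$, and vanishes if $\max_j r_j\ge r_{\rm cut}$.

No regularity is required, and any of the $V_n$ may be zero. For ACE potentials we use the radial bases recommended in [1, §5].

**Assumption 2.** The distance transform $\xi$ is real-analytic and strictly monotone on $(0,\infty)$. For $r<r_{\rm cut}$, the cutoff function $f_{\rm cut}(r)$ is a polynomial in $\xi(r)$, and it is positive on $(1,r_{\rm cut})$.

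An *ACE potential* is a potential which, for $\max_j r_j<r_{\rm cut}$, has the form

$$
V_n(\mathbf r_1,\dots,\mathbf r_n)=p_n\big(\xi(r_1),\hat{\mathbf r}_1,\dots,\xi(r_n),\hat{\mathbf r}_n\big)\prod_{j=1}^n f_{\rm cut}(r_j) \tag{2.1}
$$

with polynomials $p_n$ of any degree. These are the finite linear combinations of ACE basis functions. Self-interactions do not change this space, because $f_{\rm cut}$ is itself a polynomial in $\xi$. We write $\tilde V_n$ for the analytic continuation of (2.1) to the connected set $(\mathbb R^3\setminus\{0\})^n$.

### 2.2. Crystals

A *crystal* with $k\ge1$ atoms per cell is a matrix $X=(x_1,\dots,x_k,A)\in\mathbb R^{3\times(k+3)}$, with $A$ invertible, such that the points $x_a+A\mu$, $\mu\in\mathbb Z^3$, have mutual distances greater than $1$. This is the separation condition (R.1) of [1], made strict so that crystals form an open set.

A *bond at atom $a$* is a non-zero label $\beta=(e_b-e_a,\mu)\in\mathbb Z^{k+3}$. Its vector is $X\beta=x_b+A\mu-x_a$. The energies per cell and per atom are

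$$
E(X):=\sum_{a=1}^k\Big(V_0+\sum_{n=1}^N\ \sum_{\{\beta_1,\dots,\beta_n\}}V_n(X\beta_1,\dots,X\beta_n)\Big),\qquad e(X):=E(X)/k, \tag{2.2}
$$

where the innermost sum runs over sets of $n$ bonds at $a$.

Fix $0<\rho<\sqrt2$, that is, any density below close packing. The training set and the associated error are

$$
\mathcal R_K:=\{\text{crystals with }k\le K\text{ and }k/|\det A|>\rho\},\qquad \|e\|_K:=\sup_{X\in\mathcal R_K}|e(X)|.
$$

Since $E$ is linear in the potential, all statements below apply to the difference between a fit and a reference model. Since $\mathcal R_K$ is open, its energies already determine its forces and virials.

### 2.3. Cluster energies

Following [1, §8.3], with the index shifted by one, we define

$$
W_n(y):=\sum_{i=0}^n V_n\big((y_j-y_i)_{j\ne i}\big),
$$

and set $W_n(y):=0$ if $s(y)=0$. Then $W_n(y)=0$ for $\|y\|\ge2r_{\rm cut}$, and

$$
E(X)=kV_0+\sum_{n=1}^N\sum_{S}W_n(S), \tag{2.3}
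$$

where $S$ runs over the sets of $n+1$ atoms modulo lattice translations. By separation, the number of non-zero terms per atom is bounded in terms of $N$ and $r_{\rm cut}$. We measure the size of the potential near contact by

$$
\omega_\delta:=\max_{1\le n\le N}\ \sup\{|W_n(y)| : 1<s(y)<1+\delta\}.
$$

## 3. Uniqueness of the ACE Parameters

### 3.1. Jumps at the cutoff

An ACE energy is piecewise analytic in $X$, and its analytic expression changes when a bond crosses the cutoff sphere. If $n$ bonds at one atom cross independently, the $n$-fold jump isolates $V_n$.

**Definition 1.** An *$N$-star* in a crystal $X$ is a set of $N$ linearly independent labels $\beta_j=(e_{a_j}-e_1,\mu_j)$, with $a_j\ne1$, such that $|X\beta_j|=r_{\rm cut}$ for all $j$.

**Lemma 1.** *If the energy of an ACE potential of order $N$ vanishes near a crystal $X^*$ that has an $N$-star, then $V_n=0$ for all $n$.*

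*Proof.* Suppose not, and let $n$ be maximal with $V_n\ne0$. Then $n\ge1$, since otherwise $E=kV_0\neq 0$. The linear map $X\mapsto(X\beta_1,\dots,X\beta_n)$ is onto. Hence

$$
\Sigma:=\{X\in\mathbb R^{3\times(k+3)} : |X\beta_j|=r_{\rm cut},\ 1\le j\le n\}
$$

is a connected analytic manifold, namely a product of $n$ spheres and a vector space.

We claim that $|X\beta|\equiv r_{\rm cut}$ on $\Sigma$ only for $\beta=\pm\beta_j$, $j\le n$. If $\beta$ is not in the span of these labels, then $X\beta$ varies freely on $\Sigma$. If $\beta=\sum\lambda_j\beta_j$, then $|\sum\lambda_j\mathbf r_j|$ must be constant on the product of spheres. This allows only one non-zero $\lambda_j$, which must be $\pm1$.

Locally, only finitely many bonds have length near $r_{\rm cut}$. After moving $X^*$ slightly within $\Sigma$, we may therefore assume that only $\pm\beta_1,\dots,\pm\beta_n$ have length $r_{\rm cut}$. On a small ball around $X^*$ we then have

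$$
E(X)=\sum_{I\subset\{1,\dots,n\}}G_I(X)\prod_{j\in I}\mathbf 1\big(|X\beta_j|<r_{\rm cut}\big).
$$

Here $G_I$ is analytic and collects the terms of (2.2) that involve $\pm\beta_j$ exactly for $j\in I$. Each of the $2^n$ patterns of indicator values occurs on an open subset of the ball. Thus $\sum_{I\subset J}G_I\equiv0$ for every $J$, and inclusion–exclusion gives $G_{\{1,\dots,n\}}\equiv0$.

A term of $G_{\{1,\dots,n\}}$ has order exactly $n$. It is centred at atom $1$ or, if $a_1=\dots=a_n$, at atom $a_1$. These two terms are $\tilde V_n(X\beta_1,\dots,X\beta_n)$ and $\tilde V_n(-X\beta_1,\dots,-X\beta_n)$, which are equal by ${\rm O}(3)$-invariance. Hence $\tilde V_n$ vanishes on an open set, and so everywhere. This is a contradiction. ∎

**Example 1.** Consider the two-atom cubic cell of a bcc crystal with lattice constant $a=2r_{\rm cut}/\sqrt{11}$. The vectors $\frac a2(3,1,1)$, $\frac a2(1,3,1)$, $\frac a2(1,1,3)$ and $\frac a2(-3,1,1)$ join the two sublattices and are affinely independent, so their labels form a $4$-star. Arbitrarily small strains and displacements of this cell therefore determine every five-body ACE potential. For the tungsten cutoff of 5.0 Å in [1] we obtain $a\approx3.02$ Å, about five percent below the equilibrium value.

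The labels of a $k$-atom crystal span a space of dimension $k+2$, so no star has more than $k+2$ bonds. For large cutoffs, this bound is attained near every crystal with $k\ge2$.

**Lemma 2.** *Let $U$ be a non-empty open set of crystals with $k\ge2$ atoms per cell. For all sufficiently large $r_{\rm cut}$, some crystal in $U$ has a $(k+2)$-star.*

*Proof.* Fix $(x_1,\dots,x_k,A)\in U$. Let $u_i=e_i$ for $i\le3$, let $u_4=e_1+e_2+e_3$, and put $q_i:=\lfloor r_{\rm cut}/|Au_i|\rfloor$. The map $\Phi(B):=(|Bu_i|)_{i\le4}$ is a submersion at $A$, because $B\mapsto B^TB$ is a submersion onto the symmetric matrices and the $u_iu_i^T$ are linearly independent.

As $r_{\rm cut}\to\infty$, the maps $B\mapsto(|Bu_i+(x_2-x_1)/q_i|)_i$ converge to $\Phi$ in $C^1$ near $A$, and $r_{\rm cut}/q_i\to|Au_i|$. The implicit function theorem gives matrices $A'\to A$ with

$$
|x_2-x_1+A'q_iu_i|=r_{\rm cut},\qquad i=1,\dots,4.
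$$

The points $q_iu_i$ are eventually affinely independent, since

$$
q_4(q_1^{-1}+q_2^{-1}+q_3^{-1})\to\frac{|Ae_1|+|Ae_2|+|Ae_3|}{|Au_4|}>1.
$$

Hence the four labels $(e_2-e_1,q_iu_i)$ are linearly independent.

For $a\ge3$, the set $x_a-x_1+A'\mathbb Z^3$ contains a row of points parallel to $A'e_1$, on a line whose distance from the origin lies in $[r_{\rm cut}-O(1),r_{\rm cut}]$. Near the point where this line meets the cutoff sphere, the derivative of the norm along the line is $O(r_{\rm cut}^{-1/2})$. Moving $x_a$ by $O(r_{\rm cut}^{-1/2})$ therefore puts one point of the row on the sphere. This yields $k-2$ further labels, each involving a new coordinate $e_a$. ∎

### 3.2. The exact threshold

**Theorem 3.** *Let $N\ge2$ and $K_N:=\max\{2,N-2\}$.*

*(i) There is $R=R(N,\rho)$ such that, for $r_{\rm cut}\ge R$, an ACE potential of order $N$ whose energy vanishes on $\mathcal R_{K_N}$ has $V_n=0$ for all $n$. The same holds for any non-empty open set of crystals with $K_N$ atoms per cell, with $R$ depending on that set.*

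*(ii) Let $K<K_N$ and let $\xi$ be an algebraic function. For every cutoff there is a non-zero ACE potential of order $N$ whose energy vanishes on all crystals with at most $K$ atoms per cell.*

The default transform $\xi(r)=(1+r/r_{\rm nn})^{-2}$ of [1] is algebraic. For $r_{\rm cut}\ge R$, part (i) shows that the potential in (ii) has non-zero energy on some larger cell.

*Proof.* (i) The set $\mathcal R_{K_N}$ contains a neighbourhood of a $K_N$-fold supercell of a slightly expanded close-packed fcc lattice. Since $K_N+2\ge N$, Lemmas 1 and 2 apply.

(ii) If $K=1$, every environment is centrally symmetric. The site energy $|\sum_j f_{\rm cut}(r_j)\hat{\mathbf r}_j|^2$ then vanishes, and it is an ACE potential of order two.

Otherwise $K\le N-3$, and any $N$ labels are linearly dependent over $\mathbb Z$. By Lemma A.1, we may choose the cells so that only finitely many labels ever belong to bonds shorter than $r_{\rm cut}$. Hence there is a finite set $\mathcal C\subset\mathbb Z^N\setminus\{0\}$ such that

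$$
Q(\mathbf r_1,\dots,\mathbf r_N):=\prod_{c\in\mathcal C}\Big|\sum_j c_j\mathbf r_j\Big|^2
$$

vanishes on every $N$-tuple of such bond vectors in each of these crystals.

The analytic functions on $(\mathbb R^3\setminus\{0\})^N$ form an integral domain. Let $\mathcal P$ be the subalgebra generated by the $\xi(r_j)$ and the $\hat{\mathbf r}_i\cdot\hat{\mathbf r}_j$. Each $r_j$ is algebraic over $\mathcal P$, and so is $Q$. Take a relation $\sum_i\alpha_iQ^i=0$ of least degree with coefficients in $\mathcal P$. Since $Q\ne0$, we have $\alpha_0\ne0$. Moreover, $\alpha_0$ vanishes wherever $Q$ does. The required potential is (2.1) with $p_N=\prod_{\sigma\in S_N}\alpha_0\circ\sigma$ and all lower orders zero. ∎

**Remark 1.** Part (i) determines the site energies themselves. Under its hypotheses, the freedom to redistribute energy between sites described in [1, §8.3] is absent from every finite ACE basis. By linear algebra, a basis with $M$ functions is then determined by $M$ suitable energies.

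## 4. Hidden Clusters and Ill-conditioning

Theorem 3 relies on analytic continuation, and most clusters need not occur in the data at all. We call $y\in\mathbb R^{3\times n}$ *hidden from $\mathcal R_K$* if $s(y)>1$, $\max_j|y_j|<r_{\rm cut}$, and some neighbourhood of $y$ contains no tuple of bond vectors at an atom of a crystal in $\mathcal R_K$.

A cluster of $N$ atoms has about $N^2$ difference vectors. No lattice vector can be close to one of these without being equal to it, since two atoms would then collide. We use a two-scale ruler, the standard construction of a difference basis, to exclude all short lattice vectors in this way. Difference sets cause a similar quadratic loss in lattice sampling of trigonometric polynomials [13].

**Lemma 4.** *There is an absolute constant $c>0$ such that some cluster of order $n\le N$ is hidden from $\mathcal R_K$ whenever*

$$
1\le K\le c\rho\min\{N^2,r_{\rm cut}^3\}\qquad\text{or}\qquad 1\le K<N<r_{\rm cut}. \tag{4.1}
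$$

*Proof.* *First alternative.* For an integer $q\ge2$, let

$$
P:=4\{0,\dots,q-1\}^3,\qquad P':=4q\big(\{1,\dots,q\}\times\{-q,\dots,q\}^2\big),\qquad\Theta:=\tfrac12\{0,\dots,8\}^3.
$$

For each $\theta\in\Theta$, the set $P\cup(P'+\theta)$ has minimal distance at least $4$. Take these sets and their images under cyclic permutations of the coordinates. Translate them to mutual distance at least $4$, and call the union $S$. We can arrange that $\#S\le Cq^3$ and $\operatorname{diam}S\le Cq^2$, with $C$ absolute. The difference set $S-S$ contains

$$
\tfrac12\mathbb Z^3\cap\big([4,4q^2+4]\times[-4q^2,4q^2+4]^2\big)
$$

and its cyclic images.

Suppose that a crystal contains a translate of $S$ in which each point has been moved by less than $\frac1{20}$. Suppose also that it has a lattice vector $\ell$ with $0<|\ell|_\infty\le4q^2$. After passing to an integer multiple, a coordinate of $\ell$ of largest modulus lies in $[4,4q^2]$. Then all corners of a grid cube of side $\frac12$ containing $\ell$ belong to $S-S$.

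The corresponding perturbed differences are distinct, and they lie within $\frac{\sqrt3}2+\frac1{10}<1$ of $\ell$. Hence two atoms $x,x'$ satisfy $0<|x-(x'+\ell)|<1$, which contradicts separation.

It follows that the cubes of side $4q^2$ centred at the lattice points are disjoint. Thus $|\det A|\ge64q^6$, and a density above $\rho$ requires $k>64\rho q^6$. Choose $q$ maximal with $Cq^3\le N$ and $Cq^2<r_{\rm cut}$. If $c$ is small, (4.1) implies $q\ge2$ and $K\le64\rho q^6$. So $S$, centred at any of its points, is hidden.

*Second alternative.* Choose rationally independent numbers $1<t_1<\dots<t_N<r_{\rm cut}$ with gaps greater than $1$, and put $y_j=t_je_1$. Suppose that $y$ is a limit of bond tuples from $\mathcal R_K$. By Lemma A.1 we may pass to a subsequence along which $k$ and the labels $\beta_j$ are constant and the cells converge to some $X$ with $A$ invertible. Then $X\beta_j=t_je_1$, so the $\beta_j$ are linearly independent over $\mathbb Q$.

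Their first $k$ components lie in a space of dimension $k-1\le N-2$. Their span therefore contains two independent vectors of the form $(0,\mu)$. For both of these, $A\mu\in\mathbb Re_1$, which contradicts the invertibility of $A$. ∎

**Theorem 5.** *Assume (4.1). There are $\delta>0$ and a crystal $X$ of density greater than $\rho$ with the following properties.*

*(i) Some $C^\infty$ potential of order $N$ has $\|e\|_K=\omega_\delta=0$ and $e(X)>0$.*

*(ii) There are ACE potentials of order $N$ and degree $O(\nu)$, $\nu=1,2,\dots$, with*

$$
e(X)\ge1\qquad\text{and}\qquad\|e\|_K+\omega_\delta=O(9^{-\nu}).
$$

*Proof.* Let $y\in\mathbb R^{3\times n}$ be hidden. The set of bond tuples from $\mathcal R_K$ is invariant under ${\rm O}(3)\times S_n$. Hence the orbit of $y$ has an invariant neighbourhood $U$ that contains no such tuple. We may take $U$ inside the cutoff and inside $\{s>1+\delta\}$ for some $\delta>0$.

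Choose a smooth invariant function $0\le\phi\le1$, supported in $U$, with $\phi(y)=1$. By Lemma A.2, the cluster $y$ occurs in a large crystal $X$ of density greater than $\rho$. Taking $V_n=\phi$ and all other orders zero proves (i).

By the Stone–Weierstrass theorem and averaging over the group, there is an invariant polynomial $p$ in the variables $(\xi(r_j),\hat{\mathbf r}_j)$ with $|p-\phi|\le\frac14$ on $\{1\le r_j\le r_{\rm cut}\}$. Use $p_n=(p/p(y))^{2\nu}$ in (2.1). On separated tuples, the resulting $V_n$ is non-negative, and it is $O(9^{-\nu})$ outside $U$. Its value at $y$ is positive and independent of $\nu$. Multiplication by a fixed constant proves (ii). ∎

In particular, for $N\ge3$ and $r_{\rm cut}>N$, recovery from the minimal cells of Theorem 3 is exponentially ill-conditioned.

## 5. Stable Inversion

### 5.1. From energies to periodisations

For $f:\mathbb R^{3\times n}\to\mathbb R$ of bounded support, define

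$$
\Pi f(y,A):=\sum_{m\in\mathbb Z^{3\times n}}f(y+Am).
$$

Fix a cell scale $D$. We call $(y,A)$ *$r$-admissible* if $A\in\mathcal A_D^+$ and $s(y+Am)>r$ for all $m$. The latter condition means that $\operatorname{dist}(y_i-y_j,A\mathbb Z^3)>r$ for all $i\ne j$. Let $C_1$ and $d_\rho\in(1,2)$ be the constants of Lemma A.2.

**Lemma 6.** *Let $1\le n\le N$, $D^3\ge C_1(n+1)$ and $K\ge8D^3$. If $(y,A)$ is $r$-admissible with $r\ge1$, then there are crystals $X_I\in\mathcal R_K$, $I\subset\{0,\dots,n\}$, such that for every potential*

$$
\Pi W_n(y,A)=\sum_I(-1)^{n+1-\#I}E(X_I)-\sum_{n'>n}\ \sum_{S\in\mathcal S_{n'}}W_{n'}(S). \tag{5.1}
$$

*The families $\mathcal S_{n'}$ do not depend on the potential, and their sizes are bounded in terms of $N$, $r_{\rm cut}$ and $D$. Their members satisfy $s\ge\min\{r,d_\rho\}$ and $s>1$.*

*Proof.* Fill the crystal $(y_0,\dots,y_n,A)$ by Lemma A.2. Let $X_I$ consist of the added atoms and the lattice orbits of the $y_i$ with $i\in I$, and insert (2.3) into the alternating sum. A cluster survives exactly when it meets all $n+1$ orbits.

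A surviving cluster of order $n$ has one atom in each orbit. Modulo translations, these clusters are the $y+Am$, each counted once. The remaining clusters of diameter less than $2r_{\rm cut}$ form the families $\mathcal S_{n'}$. ∎

### 5.2. A support theorem

We now recover $f$ from $\Pi f$. The support of $f$ may extend over arbitrarily many cells, and $\Pi f$ is unknown wherever two atoms collide. The proof uses the fact that straining the cell moves different images differently, so that finite differences can remove them one at a time. This way of eliminating terms is classical for sums of ridge functions [12]. The additional difficulty is the excluded region, which can trap atoms in cages.

**Proposition 7.** *Let $C_2$ be the constant of Lemma A.3, and let $1\le n\le N$. Let $f:\mathbb R^{3\times n}\to\mathbb R$ have bounded support and satisfy $\Pi f=0$ on all $1$-admissible pairs. Assume one of the following:*

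*(a) $D^3\ge C_2N^2$, and $f=0$ on $\{s<r'\}$ for some $r'>1$;*

*(b) $D\ge C_2N$.*

*Then $f=0$ on $\{s>1\}$.*

*Proof.* Write $\Omega^r:=\{s>r\}$. Call a function of bounded support *$r$-null* if its periodisation vanishes on all $r$-admissible pairs. In case (a), require also that it vanishes on $\{s<r'\}$ for some $r'>r$.

For a subspace $\Lambda\subset\mathbb R^n$, let $Y_\Lambda$ be the space of $3\times n$ matrices with rows in $\Lambda$. Call a function *$\Lambda$-constant on $\Omega^r$* if it is locally constant on every slice $(y+Y_\Lambda)\cap\Omega^r$. We prove the following claim by downward induction on $\dim\Lambda$.

> For $1\le r<2$, every $r$-null function $f$ that is $\Lambda$-constant on $\Omega^r$ vanishes on $\Omega^r$.

The case $\Lambda=\{0\}$, $r=1$ is the proposition. Assume the claim for all subspaces strictly containing $\Lambda$, which is vacuous for $\Lambda=\mathbb R^n$. Fix $\varepsilon>0$ with $r+\varepsilon<2$ and, in case (a), $2\varepsilon<r'-r$.

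*Step 1: removing the images outside $Y_\Lambda$.* Let $f$ be supported in $\{\|y\|\le R-1\}$. The set $\mathcal M$ of all $m\in\mathbb Z^{3\times n}$ with $\|Am\|\le2R+1$ for some $A\in\mathcal A_D^+$ is finite. List $\mathcal M\setminus Y_\Lambda$ as $m^{(1)},\dots,m^{(p)}$, where $p=0$ is allowed. For $3\times3$ matrices $B_1,\dots,B_p$ of norm less than $\eta$, define

$$
g_0:=f,\qquad g_l(y):=g_{l-1}(y-B_lm^{(l)})-g_{l-1}(y),\qquad g:=g_p.
$$

Choose $\eta$ so small that $p\|B_lm\|<\varepsilon/2$ for all $l$ and all $m\in\mathcal M$. Each $g_l$ is a combination of translates of $f$ by less than $\varepsilon$. It is therefore $(r+\varepsilon)$-null, $\Lambda$-constant on $\Omega^{r+\varepsilon}$, and supported in $\{\|y\|\le R\}$.

Let $(y,A)$ be $(r+\varepsilon)$-admissible, with $\|y\|\le R$ and $A\in\mathcal A_D$. For $I\subset\{1,\dots,p\}$, put

$$
y^I:=y-\sum_{l\in I}B_lm^{(l)},\qquad A^I:=A+\sum_{l\in I}B_l.
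$$

Only a fixed finite set of lattice indices can affect the admissibility of these pairs. After decreasing $\eta$, uniformly in $(y,A)$, they are all $r$-admissible. Consequently

$$
0=\sum_I(-1)^{p-\#I}\,\Pi f(y^I,A^I)=\sum_{m\in\mathcal M}\sum_I(-1)^{p-\#I}f\Big(y+Am+\sum_{l\in I}B_l(m-m^{(l)})\Big).
$$

For $m=m^{(l)}$, the argument of $f$ does not depend on whether $l\in I$, so the inner sum vanishes.

For $m\in Y_\Lambda$, the shift $\sum_{l\in I}B_lm$ lies in $Y_\Lambda$. It takes place inside the $\varepsilon$-ball around $y+Am$, which is contained in $\Omega^r$, so it may be dropped. The inner sum is then $g(y+Am)$. Since $g(y+Am)=0$ for $m\notin\mathcal M$, we obtain

$$
\sum_{m\in Y_\Lambda\cap\mathbb Z^{3\times n}}g(y+Am)=0. \tag{5.2}
$$

*Step 2: $g=0$ on $\Omega^{r+\varepsilon}$.* Fix $y\in\Omega^{r+\varepsilon}$ with $\|y\|\le R$, and write

$$
d_{ij}:=\operatorname{dist}\big(y_i-y_j,\ A(\mathbb Z^3\setminus\{0\})\big).
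$$

By Lemma A.3 we can choose $A\in\mathcal A_D$ with all $d_{ij}>2$ and, in case (b), with $\sum_{i<j}d_{ij}^{-2}<\frac14$. Then $(y,A)$ is $(r+\varepsilon)$-admissible. If $\Lambda=\{0\}$, equation (5.2) reads $g(y)=0$. So let $\Lambda\ne\{0\}$.

In case (a), $g$ vanishes on a neighbourhood of the complement of $\Omega^{r+\varepsilon}$. It is therefore locally constant on the whole affine space $y+Y_\Lambda$. As its support is bounded, it is zero there.

In case (b), we show that all terms of (5.2) with $m\ne0$ vanish. Let $c\in\Lambda$ be a non-zero row of $m$, and put $c_0:=0$. For $u\in\mathbb S^2$, consider the ray

$$
y+Am+t\,uc,\qquad t\ge0,
$$

which lies in a single slice. Pairs with $c_i=c_j$ keep their distance, which exceeds $r+\varepsilon$.

If $c_i\ne c_j$, then columns $i$ and $j$ of $m$ differ (column $0$ being zero), so the pair starts at distance at least $d_{ij}$. The directions $u$ for which it ever comes within distance $2$ form a spherical cap. Its opening angle satisfies $\sin\vartheta\le2/d_{ij}$, so its normalised area is

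$$
\tfrac12(1-\cos\vartheta)\le\tfrac12\sin^2\vartheta\le2d_{ij}^{-2}.
$$

These caps do not cover the sphere. Some ray therefore stays in $\Omega^{r+\varepsilon}$. The function $g$ is constant along it and eventually zero, so $g(y+Am)=0$. Now (5.2) gives $g(y)=0$.

*Step 3: undoing the differences.* Suppose that $l\ge1$ and that $g_l=0$ on $\Omega^{r+\varepsilon}$ for all permitted $B_1,\dots,B_l$. Let $\Lambda_l$ be the row space of $m^{(l)}$. As $B_l$ varies, $B_lm^{(l)}$ covers a neighbourhood of zero in $Y_{\Lambda_l}$. Hence $g_{l-1}$ is $\Lambda_l$-constant on $\Omega^{r+\varepsilon}$.

It is also $\Lambda$-constant, and therefore $(\Lambda+\Lambda_l)$-constant. Since $\Lambda_l\not\subset\Lambda$, the induction hypothesis gives $g_{l-1}=0$ on $\Omega^{r+\varepsilon}$. Starting from Step 2 and descending in $l$, we arrive at $f=0$ on $\Omega^{r+\varepsilon}$. Letting $\varepsilon\to0$ proves the claim. ∎

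### 5.3. Inversion formula and stability

Proposition 7 requires no regularity of $f$, not even measurability. This allows us to turn it into a finite formula by linear algebra.

**Theorem 8.** *There is $C=C(\rho)$ such that, for all $N$, $r_{\rm cut}$ and $\delta>0$, the following hold for every potential of order $N$, with a constant $\Gamma=\Gamma(N,r_{\rm cut},\rho,\delta)$.*

*(i) If $K\ge C\min\{N^2,r_{\rm cut}^3\}$, then every crystal $X$ satisfies*

$$
|e(X)|\le\Gamma\big(\|e\|_K+\omega_\delta\big).
$$

*(ii) If $K\ge C\min\{N^3,r_{\rm cut}^3\}$, then every crystal $X$ whose distances are all at least $1+\delta$ satisfies*

$$
|e(X)|\le\Gamma\,\|e\|_K.
$$

*(iii) For $K$ as in (ii) and every crystal $X$, there are $X_1,\dots,X_M\in\mathcal R_K$ and $\lambda_1,\dots,\lambda_M\in\mathbb Q$, independent of the potential, such that*

$$
E(X)=\sum_{i=1}^M\lambda_iE(X_i).
$$

The crystal $X$ may have any size and any density. By Theorem 5, the condition on $K$ in (i) is optimal up to the constant, even among ACE potentials.

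*Proof.* We begin with (iii) and (ii). Put $D:=C'\min\{N,r_{\rm cut}\}$, with $C'=C'(\rho)$ large, and choose $C$ so that $K\ge8D^3$. Let $T:=\{y\in\mathbb R^{3\times n}:\|y\|\le2r_{\rm cut}+1\}$. Fix $y^*$ with $s(y^*)>1$ and $\|y^*\|\le2r_{\rm cut}$. Separation gives $n+1\le(4r_{\rm cut}+1)^3$, and also $n\le N$, so Lemma 6 applies.

We claim that there are finitely many $1$-admissible pairs $(y^i,A^i)$ and numbers $\alpha_i\in\mathbb Q$ such that

$$
f(y^*)=\sum_i\alpha_i\,\Pi f(y^i,A^i)\qquad\text{for all }f\text{ supported in }T. \tag{5.3}
$$

If $r_{\rm cut}\le N$, the single pair $(y^*,DI)$ will do, since all other images lie outside $T$.

Otherwise, note that each functional $f\mapsto\Pi f(y,A)$ is a finite sum of point evaluations. We regard it as an element of the $\mathbb Q$-vector space with basis $T$. If the basis vector $y^*$ were not in the span of the admissible elements, some linear form would annihilate all of them but not $y^*$. Such a form is a function on $T$, and its extension by zero contradicts Proposition 7(b). This proves (5.3).

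*Proof of (iii).* Apply (5.3) to $W_n$ and insert (5.1). By downward induction on $n$, each $W_n(y^*)$ is a finite rational combination of training energies. By (2.3) for one training crystal, so is $V_0$. Equation (2.3) for $X$ now gives the result.

*Proof of (ii).* For small $w$, the translate $W_n(\cdot+w)$ is supported in $T$. Hence

$$
W_n(y^*+w)=\sum_i\alpha_i\,\Pi W_n(y^i+w,A^i).
$$

For $w$ in a neighbourhood of zero, all pairs on the right are $r$-admissible with a common $r>1$. Finitely many of the resulting neighbourhoods cover the compact set $\{\|y\|\le2r_{\rm cut},\ s(y)\ge1+\delta\}$. With (5.1) we obtain

$$
\sup_{s\ge1+\delta}|W_n|\le\Gamma'\Big(\|e\|_K+\sum_{n'>n}\ \sup_{s\ge1+\delta'}|W_{n'}|\Big), \tag{5.4}
$$

where $\Gamma'$ and $\delta'>0$ do not depend on the potential. Since $\delta$ is arbitrary, downward induction bounds each of these suprema by a multiple of $\|e\|_K$. One fixed training crystal then bounds $V_0$, and (2.3) gives (ii).

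*Proof of (i).* Split each $V_n$, $n\ge1$, into its restrictions to $\{s\ge1+\delta\}$ and $\{s<1+\delta\}$. Since $s$ does not depend on the choice of centre, this splits $W_n$ in the same way. On every crystal, the second part has energy per atom at most $C(N,r_{\rm cut})\,\omega_\delta$. We may therefore assume that all $W_n$ vanish on $\{s<1+\delta\}$.

Now repeat the argument for points $y^*$ with $s(y^*)\ge1+\delta$, taking $D^3:=C'\min\{N^2,r_{\rm cut}^3\}$ and replacing $T$ by $T\cap\{s\ge1+\delta/2\}$. If $r_{\rm cut}^3\le N^2$, a single pair again gives (5.3). Otherwise (5.3) follows from Proposition 7(a). We obtain (5.4) as before, and its suprema are now global. Hence the bound holds for every crystal. ∎

## 6. Conclusions and Outlook

Uniqueness and stability of a small-cell fit have different thresholds. For large cutoffs and algebraic distance transforms, the ACE parameters are unique from exactly $\max\{2,N-2\}$ atoms per cell. Stability uniform in the degree requires at least order $\min\{N^2,r_{\rm cut}^3\}$ atoms, but never more than order $N^3$. From that size on, fits that converge uniformly on the training set to a reference of the same order and cutoff also converge uniformly on all crystals whose distances are at least $1+\delta$.

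Several points remain open.

1. Without information near contact, we have not closed the gap between $N^2$ and $N^3$. The loss occurs only in the ray argument of Proposition 7, since $N^2$ excluded balls can enclose a region whose diameter is of order $N$.
2. The cell size in Theorem 8 is bounded independently of the cutoff, but $\Gamma$ depends on it, and our proof gives no estimate of $\Gamma$.
3. The invisible ACE potentials of Theorem 3(ii) can have very high degree. At a fixed degree, fewer atoms may suffice.
4. Our density constraint is a cell average, and the crystals of Lemma 6 contain vacancies. Training sets from which all voids are excluded would need a different argument.

## Appendix A. Lattices

### A.1. Reduced cells

We use the standard fact that every lattice in $\mathbb R^3$ has a basis $A=(a_1,a_2,a_3)$ with $|a_1||a_2||a_3|\le C_0|\det A|$, where $C_0$ is absolute [14].

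**Lemma A.1.** *Describe each crystal by such a basis, with all $x_a\in A[0,1)^3$. Then bonds shorter than $r_{\rm cut}$ have $|\mu|_\infty\le C_0r_{\rm cut}+1$. On $\mathcal R_K$, the matrices $X$ are bounded and $|\det A|\ge1/C_0$.*

*Proof.* Separation gives $|a_i|>1$. The rows of $A^{-1}$ thus have norms $|a_j\times a_l|/|\det A|\le C_0/|a_i|\le C_0$, which gives the first claim. The second follows from $1<|a_1||a_2||a_3|\le C_0|\det A|\le C_0K/\rho$. ∎

### A.2. Filling a cell

**Lemma A.2.** *There are $C_1\ge125$ and $d_\rho\in(1,2)$, depending only on $\rho$, with the following property. Let $(y_0,\dots,y_n,A)$ be a crystal with $A\in\mathcal A_D^+$ and $D^3\ge C_1(n+1)$. Then one can add atoms to its cell so that the added atoms alone have density greater than $\rho$, and every distance involving an added atom is at least $d_\rho$. The resulting cell has at most $8D^3$ atoms.*

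*Proof.* Choose $d_\rho$ so that the fcc lattice with this nearest-neighbour distance has density $\rho'>\rho$. The singular values of $A$ lie in $[0.4D,1.6D]$. In particular, non-zero lattice vectors have length at least $2$.

Add those fcc points in $A[0,1]^3$ whose distance from its boundary and from all the $y_j+A\mu$ exceeds $2$. There are at least $\rho'|\det A|-C(D^2+n+1)$ of them, which exceeds $\rho|\det A|$ if $C_1$ is large. Balls of radius $\frac12$ around the atoms are disjoint, so the cell has at most $\frac6\pi(1.6D)^3<8D^3$ atoms. ∎

### A.3. Avoiding collisions

The last lemma is an averaging argument of Minkowski–Hlawka type [14].

**Lemma A.3.** *There is an absolute constant $C_2$ with the following property. Let $y\in\mathbb R^{3\times n}$, $n\le N$, and $d_{ij}:=\operatorname{dist}(y_i-y_j,A(\mathbb Z^3\setminus\{0\}))$. If $D^3\ge C_2N^2$, then some $A\in\mathcal A_D$ has $d_{ij}>2$ for all $i<j$. If $D\ge C_2N$, then some $A\in\mathcal A_D$ satisfies the stronger condition $\sum_{i<j}d_{ij}^{-2}<\frac14$.*

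*Proof.* Choose $A$ uniformly in $\mathcal A_D$. For $\mu\ne0$, condition on all columns except the one that multiplies a largest entry of $\mu$. This shows that $A\mu$ has a probability density bounded by $(5/(D|\mu|_\infty))^3$.

Let $v\in\mathbb R^3$, $\tau:=|v|/D$ and $t\le D$. The singular values of $A$ lie in $[0.7D,1.3D]$, so $|A\mu-v|\le t$ forces

$$
(\tau-1)/1.3\le|\mu|\le(\tau+1)/0.7.
$$

The sum of $|\mu|_\infty^{-3}$ over the non-zero $\mu$ in this range is bounded independently of $\tau$. Hence $\mathbb P(d_{ij}\le t)\le C(t/D)^3$ for $t\le D$, and

$$
\mathbb E\,d_{ij}^{-2}=\int_0^\infty2t^{-3}\,\mathbb P(d_{ij}\le t)\,dt\le(2C+1)D^{-2}.
$$

There are at most $N^2$ pairs. The first claim follows from a union bound with $t=2$, and the second by summing the expectations. ∎
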